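# Polynomial-Time Scheduling of Live Video Streams to Within $1-\varepsilon$ of Capacity over Unreliable Links

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an access point that serves $N$ unsynchronized live video streams over unreliable links. Each client has its own delay bound, throughput requirement and known link reliability. The Earliest Positive-Debt Deadline First (EPDF) policy of Hou and Singh was claimed to achieve the capacity region of this system. We show that, however it is tuned, it cannot guarantee more than a fraction $4/(N-1)$ of the region. For large $N$, the best guarantees known to us for polynomial-time policies are $1-1/e$ on reliable links and $1/2$ on arbitrary links.

For every $\varepsilon>0$, we give a policy that achieves a fraction $1-\varepsilon$. It assumes that the streams are driven by finite Markov chains whose states the access point observes, but it is not given their transition probabilities. Its work per slot is $f(\varepsilon)$ times a fixed polynomial in the number of clients, the largest delay bound, the burst size and the number of states of one chain. Its expected shortfall after $t$ slots is $O(\log t)$. The function $f$ is triply exponential, so the result is theoretical.

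## 1. Introduction

A packet of a live video is useful only if it arrives before its playback time. An access point (AP) that carries several such videos must therefore deliver enough packets of each one on time. It has to do so without knowing when the next burst will come or which transmissions will fail.

Hou and Singh [1] formulated this problem for Markov traffic, unreliable links and arbitrary delay bounds. Their main theorem states that EPDF, with a suitable parameter $M$, supports every throughput vector strictly inside the capacity region. That statement does not hold (see [3] and Section 4). What remains is a gap between exact methods of exponential complexity and efficient policies that guarantee only a constant fraction of capacity.

In this paper we close that gap up to an arbitrary $\varepsilon$, for Markov traffic with observed states and known link reliabilities. Our main result, Theorem 4, gives a policy that supports $[q_n]$ whenever $[q_n/(1-\varepsilon)]$ is in the capacity region. It takes polynomial time per slot for fixed $\varepsilon$, with a degree that does not depend on $\varepsilon$. The reliabilities may be unequal and arbitrarily small, and the traffic law is learned online. The conclusion claimed in [1] follows for the new policy, with $\varepsilon$ in place of $M$. We also bound the shortfall at finite times, which [1] does not.

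The main difficulty is that the outcomes of transmissions, unlike the traffic, depend on the decisions, and their effects spread over many time scales. We replace the buffer by a small *shadow system*, in which one decision affects a bounded expected number of later decisions. The shadow system can be optimized by local simulation, and its schedule can be transferred back to the real packets.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 bounds the performance of EPDF. Sections 5 and 6 solve a weighted problem on a single frame. Section 7 presents the policy and proves the main theorem, and Section 8 concludes.

## 2. Related Work

Hou, Borkar and Kumar [2] showed that largest-debt-first policies are optimal when all packets arrive and expire together. Hou and Singh [1] removed this synchronization from the model. Deng et al. [3] characterized the capacity region for general periodic traffic patterns by a linear program of exponential size. They also reported that EPDF can be suboptimal. We claim no priority for that observation; Theorem 1 quantifies it for every $M$ and every tie-breaking rule.

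Kang et al. [4] studied the fraction of capacity that largest-debt-first guarantees for unsynchronized traffic. The strongest such guarantees that we know are due to Tsanikidis and Ghaderi. For one shared channel they obtain $1-(1-1/N)^N$ on reliable links [5]. On unreliable links they obtain $N/(2N-1)$ in general, and a constant between $1/2$ and $1-1/e$ for equal reliabilities [6]. Their policies are much simpler than ours and need not observe the traffic state, and [6] also covers time-varying channels. However, these guarantees stay bounded away from one.

Sparse sampling [8] avoids large state spaces, but is exponential in the horizon. Cetin, Chen and Goldberg [7], and independently Zhang and Jaillet (see [7]), evaluate gradient iterates recursively and only at the histories where they are needed. We borrow this idea. The guarantees of [7] are additive, and concern sparse packing problems whose randomness is unaffected by the decisions. They do not cover our problem.

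We also use the idea of running an online learner at each state [9], the performance difference identity [10], online gradient ascent [11], random shifting [12], and frame-based drift analysis [14].

## 3. System Model

There are $N$ clients. Stream $n$ generates at most $B$ packets per slot. A packet $j$ generated for client $n$ in slot $t$ has the *window* $W_j=\{t,\dots,t+\tau_n-1\}$. It is *pending* during its window until it is delivered. Let $\tau=\max_n\tau_n$.

The AP makes at most one transmission per slot. A transmission to client $n$ succeeds independently with a known probability $p_n\in(0,1]$, and the outcome is seen at once. We write $\tau_j$ and $p_j$ for the parameters of the client of packet $j$.

Before scheduling slot $t$, the AP observes a signal $X(t)$ from a finite set, which determines the packets generated in that slot. The signals are not affected by the AP or the channel. Policies are causal and may be randomized.

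Let $e_n(t)$ indicate a delivery to client $n$ in slot $t$. A policy *supports* $[q_n]$ if, almost surely,
$$\liminf_{t\to\infty}\frac1t\sum_{s\le t}e_n(s)\ge q_n\quad\text{for all } n.$$
The *capacity region* consists of the vectors supported by some policy, which may know the traffic law. A vector is *strictly* in the region if $[q_n+\alpha]$ is in it for some $\alpha>0$.

The traffic is *Markov* if the following hold.

- Each stream is attached to one of at most $N$ independent irreducible Markov chains. Streams may share a chain.
- Each chain has at most $Q$ states and a fixed state at time $0$.
- The packet count of a stream is a function of the state of its chain.
- $X(t)$ lists the states and the counts.

As in the derivation of the capacity region in [1], the states are thus visible to the AP. This is automatic when a state consists of the most recent packet counts. The joint chain may have $Q^N$ states.

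A *predictor* is a law $\hat P$ on signal sequences, with a routine that samples the next signal given the earlier ones. We write $\Delta(t)$ for the Kullback–Leibler divergence of the true law of $X(1),\dots,X(t)$ from its law under $\hat P$.

A *step* is an arithmetic operation, a comparison, a uniform random draw, a rounding to a power of a fixed base, or a call to the predictor. All polynomials below have absolute degree.

## 4. The Limits of EPDF

Under EPDF, the debt of client $n$ grows by $Mq_n/p_n$ at the start of every $M$-th slot. It falls by one, truncated at zero, whenever $n$ is served. The AP sends an earliest-deadline packet among clients with positive debt or, if there is no such packet, among all clients.

The exchange argument in [1] overlooks that serving a client early can exhaust its debt, so that a later transmission to it no longer counts. The resulting loss is unbounded.

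**Theorem 1.** *For every $N\ge2$ there is a system with reliable links and Markov traffic, and a positive vector $q^*$ in its capacity region, with the following property. For every $M$ and every tie-breaking rule, EPDF does not support $\beta q^*$ for any $\beta>4/(N-1)$.*

*Proof.* Let $\lambda=N^23^N$ and $\tau_n=\lambda^n$. Divide time into blocks of $\tau_N$ slots. Each block draws an independent level $Z\in\{1,\dots,N\}$ with $\Pr(Z\ge n)=2^{1-n}$. In the block, each client $n\le Z$ generates $\tau_n$ packets at the start of each consecutive interval of $\tau_n$ slots. The other clients generate nothing. The level and the position in the block form an irreducible chain. Serving client $Z$ throughout each block supports $q_n^*=2^{-n}$.

Call a slot *exceptional* if, for some $n<N$, it is among the last $\tau_n$ slots of one of the intervals of length $\tau_{n+1}$. A block has at most $h=N\tau_N/\lambda$ exceptional slots. In any other slot, deadlines increase strictly with the client index. There EPDF serves the smallest $n\le Z$ with positive debt, or client 1 if there is none.

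Fix the debts at the start of a block. Consider a reference run with the same debt increments, in which each slot goes to the smallest $n\le N$ with positive debt. Let $y_n$ be the number of slots that $n$ receives in it. Then $\sum_ny_n\le\tau_N$, and $y_n$ does not depend on $Z$.

Call a service *paid* if the client has positive debt. For $n\le Z$, let $D_n$ count the slots in which $n$ gets paid service in exactly one of the two runs. Say that $n$ has *priority* in a slot if no smaller client gets paid service there. In exceptional slots of the actual run, say instead that $n$ has priority if it is served. In both runs, $n$ gets paid service exactly when it has priority and positive debt.

The priority of $n$ differs between the runs in at most $h_n=h+\sum_{l<n}D_l$ slots. Let $x,x'$ be its debts in the two runs. The integer $\lceil|x-x'|\rceil$ starts at zero, grows by at most one in those slots, and does not grow otherwise. It falls by one in every other slot counted by $D_n$. Hence $D_n\le2h_n$, and by induction $h+D_n\le3^nh$.

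A client $n\ge2$ gets unpaid service only in exceptional slots. Its number $E_n$ of deliveries in the block is therefore at most $1(Z\ge n)(y_n+3^Nh)$. This gives
$$\sum_{n\ge2}2^{n-1}\,\mathbb E E_n\le\tau_N+N3^Nh=2\tau_N .$$
If EPDF supports $\beta q^*$, Fatou's lemma yields $(N-1)\beta/2\le2$. ∎

For $N\ge6$ and $4/(N-1)<\beta<1$, the vector $\beta q^*$ is strictly in the capacity region. This contradicts the main theorem of [1].

## 5. The Single-Frame Case: Reduction to a Shadow System

Consider a frame of slots $1,\dots,H$, and only those packets whose windows lie inside it. Each *transmission* to client $n$ earns a weight $c_n\ge0$. In this section and the next, the signals follow the predictor, whose law is arbitrary. Let $J(\eta)$ be the expected reward of a policy $\eta$, and let $\mathrm{OPT}$ be its maximum.

**Theorem 2.** *Let $1/\delta\ge25$ be an integer. There is a policy with expected reward at least $(1-21\delta)\mathrm{OPT}$ that takes at most $f_0(\delta)\,\mathrm{poly}(N,B,H)$ steps per slot, where $f_0(\delta)=\exp\exp\exp(O(\delta^{-2}))$.*

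The proof occupies Sections 5 and 6.

The *size* $\gamma_j$ of a packet is the number of transmissions it needs. For an undelivered packet, we complete the trials after the frame. Given the traffic, the sizes are independent geometric variables with means $1/p_j$, whatever the policy. The same holds jointly for systems that are run side by side with separate coins.

We start with the classical busy-interval property of earliest-deadline-first (EDF) service.

**Lemma 1.** *Suppose that whenever a schedule transmits from a packet set $\mathcal J$, it picks a pending packet of $\mathcal J$ with the earliest deadline. Let $Y$ be the set of slots in which it does so. Then there is a set $S$ of slots, in each of which some packet of $\mathcal J$ is pending, such that*
$$|Y\setminus S|\ge\sum_{j\in\mathcal J:\,W_j\not\subseteq S}\gamma_j .$$

*Proof.* Take an undelivered packet of $\mathcal J$, with deadline $t$. Take the longest interval ending at $t$ in each slot of which a packet of $\mathcal J$ with deadline at most $t$ is pending. This interval contains the window of the undelivered packet. Any packet of $\mathcal J$ sent in it has deadline at most $t$, and by maximality was generated within it.

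Let $S$ be the union of these intervals. A packet with $W_j\not\subseteq S$ is then delivered, and all its transmissions lie outside $S$. ∎

### 5.1 Grouping the Weights

Put $K=\delta^{-3}$ and $R=(1+\delta)^K$.

**Lemma 2.** *To prove Theorem 2, it suffices to obtain a fraction $1-18\delta$ of the optimum when the weights take at most $K$ values, all in $[1,R]$.*

*Proof.* Discard zero weights, and round the others down to powers of $1+\delta$. Divide the exponents into consecutive runs of length $\delta^{-2}$. Delete the runs whose index equals a uniformly random residue modulo $1/\delta$.

The remaining clients fall into groups, each spanning fewer than $K$ exponents. Weights in different groups differ by a factor of at least $(1+\delta)^{1/\delta^2}\ge1/\delta$. The optimal values of the groups, each scheduled alone, have an expected sum of at least $(1-\delta)^2\mathrm{OPT}$.

Run a policy for each group on a private copy of its packets. In each slot, carry out only the heaviest requested transmission, and give simulated outcomes to the other groups. A packet pending in a copy is also pending in reality. The heaviest request carries at least a fraction $1-\delta$ of the total requested weight. Finally, $(1-\delta)^3(1-18\delta)\ge1-21\delta$. ∎

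From now on we assume such weights, and write $V$ for the optimal value. A *class* consists of the packets of one weight. Put $\sigma=\delta/(KR)$.

Suppose that numbers $y_{jt}\ge0$, for $j$ in one class and $t\in W_j$, satisfy $\sum_ty_{jt}\le\gamma_j$ and $\sum_jy_{jt}\le1$. They may depend on the traffic and the sizes. Apply Lemma 1 to non-idling EDF on that class alone. Then $S\subseteq Y$, so $\sum y_{jt}\le|S|+\sum_{W_j\not\subseteq S}\gamma_j\le|Y|$. Since weights are at least one,
$$\mathbb E\sum_{j,t}y_{jt}\le V.\tag{1}$$

### 5.2 Admitting Packets

Let $\mu_j=\min\{1/p_j,\tau_j\}$ and $\rho_j=\mu_j/\tau_j\le1$. Given the traffic,
$$\mathbb E\min\{\gamma_j,\mu_j\}\ge\int_0^{\mu_j}(1-p_jx)\,dx\ge\mu_j/2.\tag{2}$$

The *tail* of $j$ consists of the last $\lceil\sigma\tau_j\rceil$ slots of $W_j$. Its *head* runs from the first slot of $W_j$ through the first slot of the tail.

Examine the packets in order of generation. For packet $j$, sum $\rho_i$ over the previously admitted packets $i$ of its class whose windows contain the first slot of the tail of $j$. *Admit* $j$ if this sum is less than $1/\sigma$, and reject it otherwise.

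**Lemma 3.** *(a) In each class, $\mathbb E\sum_{j\text{ admitted}}\mu_j\le4V/\sigma^2$. (b) Some policy that transmits only admitted packets earns at least $(1-6\delta)V$.*

*Proof.* (a) Among the admitted packets of the class whose tails contain a slot $t$, consider the one admitted last. The windows of all the others contain the first slot of its tail. The sum of $\rho_j$ over all these packets is thus at most $1/\sigma+1\le2/\sigma$.

Spread the amount $\sigma^2\min\{\gamma_j,\mu_j\}/2$ evenly over the tail of each admitted $j$. This puts at most $\sigma\rho_j/2$ on a slot, so (1) applies. Together with (2), it proves (a).

(b) Fix a class. Let $\rho(t)$ be the sum of $\rho_j$ over its admitted packets with $t\in W_j$; it is known in slot $t$. Let $\mathcal Z=\{t:\rho(t)\ge1/\sigma\}$. For admitted $j$ and $t\in\mathcal Z\cap W_j$, take $y_{jt}=\min\{\gamma_j,\mu_j\}/(\tau_j\rho(t))$. Then (1) and (2) give $\mathbb E|\mathcal Z|\le2V$.

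The head of a rejected packet lies in $\mathcal Z$, and the rest of its window is shorter than $2\sigma$ times its head. Let $\mathcal Z'$ be the set of slots outside $\mathcal Z$ that lie in windows of rejected packets of the class. Considering each maximal interval of $\mathcal Z$ gives $|\mathcal Z'|\le2\sigma|\mathcal Z|$.

For each $t\in\mathcal Z$, independently draw a *substitute* $j_t$ among the admitted packets of the class with $t\in W_j$. Packet $j$ is drawn with probability $\rho_j/\rho(t)\le\sigma\rho_j$. Also draw a coin with success probability $p_{j_t}$. Do this for every class, and simulate an optimal policy $\eta$ as follows.

- When $\eta$ sends an admitted packet, send it too if it is still pending, and pass the outcome to $\eta$.
- When $\eta$ sends a rejected packet in a slot $t\in\mathcal Z$ of its class, send $j_t$ if it is pending. Identify the outcome with the coin.
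- Otherwise idle.

Whenever its own packet is not sent, $\eta$ receives a simulated outcome. Given the traffic, the run of $\eta$ is independent of the substitutes and their coins.

A transmission of $\eta$ in the class can go unmatched for three reasons.

1. The slot lies in $\mathcal Z'$.
2. The packet $j$ that we wish to send was delivered earlier as a substitute. Given the run of $\eta$ and the current substitute, this has probability at most $\tau_j\sigma\rho_jp_j\le\sigma$.
3. The substitute is a packet that $\eta$ delivers. The expected number of such slots is at most $\sigma\,\mathbb E\sum1/p_j$, summed over the packets of the class that $\eta$ delivers. This equals $\sigma$ times the expected number of transmissions of $\eta$ in the class.

Summing over classes, the lost reward is at most $4\sigma KRV+2\sigma V\le6\delta V$. ∎

### 5.3 Thinning the Buffer

Put $C=\lceil1024/\sigma^4\rceil$. An admitted packet is *coarse* if $p_j\tau_j\le C$, and *fine* otherwise.

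The *shadow system* contains every coarse packet, with reliability $p'_j=p_j$. It retains each fine packet independently with probability $C/(p_j\tau_j)$, and gives it reliability $p_j'=C/\tau_j$. Windows and weights are unchanged. A fine packet that is not retained has shadow size zero, so each packet has the same expected size in both systems.

Let $\Lambda$ be the total length of all shadow windows. An admitted packet contributes at most $C\mu_j$ to $\Lambda$ in expectation. By Lemma 3(a),
$$\mathbb E\Lambda\le AV,\qquad A:=4CK/\sigma^2.\tag{3}$$

**Lemma 4.** *Consider the system of admitted packets and the shadow system. A policy with expected reward $J_1$ in either one yields a policy in the other with expected reward $J_2$, where $(1+\delta)J_2\ge J_1-\delta V$. The conversion adds $\mathrm{poly}(N,B,H)$ steps per slot.*

*Proof.* Call the two systems source and target. Simulate the source, using separate coins for its fine packets, and act in the target as follows.

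- If the source sends a coarse packet, send the same packet and share the outcome.
- If the source sends a fine packet, send a fine packet of the same class, provided one is pending.
- In the remaining cases, send a fine packet of any class if one is pending.

Within a class, fine packets are always chosen by EDF.

Coarse packets earn the same reward in both systems. Fix a class, and let $Y_1,Y_2$ be the sets of slots in which the source and the target send its fine packets. For each of its fine packets, let $\xi_j$ be the source size minus the target size.

Let $S$ be given by Lemma 1 for these packets in the target. The target transmits in every slot of $S$, so $\mathbb E|S|\le J_2$. Moreover $Y_1\cap S\subseteq Y_2\cap S$. The source can use a slot outside $S$ only for a packet with $W_j\not\subseteq S$. Therefore
$$|Y_1|-|Y_2|\le\sum_{W_j\not\subseteq S}\xi_j=\sum_j\xi_j-\sum_I\xi(I),\tag{4}$$
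where $I$ ranges over the maximal intervals of $S$, and $\xi(I)=\sum_{W_j\subseteq I}\xi_j$.

Condition on the traffic. The $\xi_j$ are independent with mean zero, and
$$\mathbb E\xi_j^2\le\frac2{p_j^2}+\frac2{p_jp_j'}\le\frac{4\mu_j\tau_j}C .$$

Since $S$ depends on the $\xi_j$, we need a uniform bound. For integers $i,l\ge0$, consider the packets with $\tau_j\le2^i$ and $W_j\subseteq(l2^i,(l+2)2^i]$. Let $\Xi_{il}$ be the maximum, over intervals $I$, of the absolute value of the sum of $\xi_j$ over those of them with $W_j\subseteq I$.

These sums are rectangular partial sums of an array indexed by the two endpoints of a window. For an array of independent centered variables, the largest squared rectangular partial sum has expectation at most 16 times the total variance [13]. Thus $\mathbb E\,\Xi_{il}^2\le16\sum\mathbb E\xi_j^2$, summed over the same packets.

At most two disjoint intervals with $2^{i-1}<|I|\le2^i$ start in $(l2^i,(l+1)2^i]$, and each has $|\xi(I)|\le\Xi_{il}$. A packet occurs for at most two values of $l$ for each $i$ with $2^i\ge\tau_j$. Hence
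$$\mathbb E\sum_I\frac{\xi(I)^2}{|I|}\le\sum_{i,l}2^{2-i}\,\mathbb E\,\Xi_{il}^2\le256\sum_j\frac{\mathbb E\xi_j^2}{\tau_j}\le\frac{1024}C\sum_j\mu_j .$$

Now use $|\xi(I)|\le\sigma|I|+\xi(I)^2/(4\sigma|I|)$ in (4), average over the traffic, and apply Lemma 3(a). We get $\mathbb E(|Y_1|-|Y_2|)\le\sigma(J_2+V)$. There are at most $K$ classes, each of weight at most $R$, so $J_1-J_2\le\delta(J_2+V)$. ∎

By Lemmas 3 and 4, some policy earns at least $(1-8\delta)V$ in the shadow system.

## 6. The Single-Frame Case: Scheduling the Shadow System

### 6.1 Limiting the Influence of a Decision

We drive the shadow channel by independent variables $U_t$, uniform on $[0,1]$. A transmission of $j$ in slot $t$ succeeds if $U_t\le p_j'$, and $U_t$ is revealed after the slot. When the outcome is shared with a real transmission, the AP draws $U_t$ conditionally on that outcome. Otherwise it draws $U_t$ freely.

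Put $g=\lceil AR/\delta\rceil$ and $L=2^{g+1}Cg$. Draw $u\in\{0,\dots,g-1\}$ and $\phi\in\{0,\dots,L-1\}$ uniformly. For $b\ge0$, let
$$\ell_b=2^{gb-u},\qquad\kappa_b=\min\{1,C/\ell_b\}.$$
Only $b$ with $\ell_b\le H$ are used.

A shadow packet $j$ has *band* $b(j)=b$ if $\ell_b\le\tau_j<\ell_{b+1}$. Slot $t$ is a *$b$-tick* if $U_t\le\kappa_b$. Since $p'_j\le\kappa_{b(j)}$, a packet of band $b$ can be delivered only at a $b$-tick.

A *cut of level $b$* lies between two consecutive slots. It closes all packets of band at most $b$ that were generated before it. We place cuts in two ways.

- For each shadow packet $j$, there is a cut of level $b(j)-1$ just before $W_j$ and another just after it.
- There is a cut of level $b$ just after the $i$-th $b$-tick whenever $i\equiv\phi\pmod L$.

A packet is *open* in the slots of its window until it is closed, whether or not it has been delivered. A slot is *active* if between 1 and $g$ packets are open. These notions do not depend on the policy, and are known before the slot is scheduled. There are at most $\Lambda$ active slots.

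A policy is *restricted* if it sends only open packets, and only in active slots.

**Lemma 5.** *Some restricted policy earns at least $(1-14\delta)V$.*

*Proof.* Call a slot *bad* if it has more than $g$ open packets, or lies in the window of an already closed packet. At most $\Lambda/g$ slots are of the first kind.

The two cuts placed by $j$ close only packets with windows shorter than $\ell_{b(j)}$. They therefore create at most $2\ell_{b(j)}$ bad slots. The exponent $\lfloor\log_2\tau_j\rfloor-\log_2\ell_{b(j)}$ is uniform on $\{0,\dots,g-1\}$, so $\mathbb E\ell_{b(j)}\le2\tau_j/g$.

A packet $j$ is closed by a cut of the second type with probability at most
$$\tau_j\sum_{b\ge b(j)}\frac{\kappa_b}L\le\frac{2C\,2^g}L=\frac1g ,$$
and it then creates at most $\tau_j$ bad slots. In total, the expected number of bad slots is at most $6\,\mathbb E\Lambda/g$.

Using the $U_t$, simulate a shadow policy that earns $(1-8\delta)V$. Copy its transmissions, except in bad slots. By (3), the loss is at most $6RAV/g\le6\delta V$. ∎

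For active slots $s<t$, draw an edge $s\to t$ with label $b$ if $s$ is a $b$-tick and some packet of band $b$ is open in both slots. Call $s$ an *ancestor* of $t$ if there is a path from $s$ to $t$, possibly of length zero.

The *exogenous history* at slot $s$ consists of $u$, $\phi$, the signals and retention coins through slot $s$, and $U_1,\dots,U_{s-1}$. Put $D=(1+gL)^g$.

**Lemma 6.** *Every active slot has at most $D$ ancestors. Given the exogenous history at an active slot $s$, the expected number of slots having $s$ as an ancestor is at most $D$.*

*Proof.* Let $\mathcal B(t)$ be the set of bands of the packets open in slot $t$. An edge with label $b$ crosses no cut of level $b$ or more. The set of open packets of band $b'$ changes only at cuts of level at least $b'-1$. So along an edge with label $b$, the open packets of every higher band stay the same.

Take a path from $s$ to $t>s$, and let $b_1$ be its largest label. The edges before the first edge labelled $b_1$, and those after the last one, have smaller labels. Hence $b_1\in\mathcal B(s)\cap\mathcal B(t)$. Let $s_1$ be the start of the first edge labelled $b_1$. It is a $b_1$-tick. No cut of level $b_1$ lies between $s_1$ and $t$, so $[s_1,t)$ contains fewer than $L$ such ticks.

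Repeat the argument on the part of the path from $s$ to $s_1$. We obtain active slots $t=s_0>s_1>\dots>s_k=s$ and bands $b_1>\dots>b_k$ such that, for each $i$:

1. $b_i\in\mathcal B(s)\cap\mathcal B(s_{i-1})$;
2. $s_i$ is a $b_i$-tick, and $[s_i,s_{i-1})$ contains fewer than $L$ $b_i$-ticks.

In particular $k\le g$. Given $s_{i-1}$, there are at most $g$ choices of $b_i$ and then at most $L$ choices of $s_i$. So $t$ has at most $\sum_{k=0}^g(gL)^k\le D$ ancestors.

For the second claim, fix $b_1>\dots>b_k$ in $\mathcal B(s)$, and extend the sequence $U_t$ beyond the frame. We count the sequences $s=s_k<\dots<s_0$ that satisfy condition 2. The conditions for different $i$ concern disjoint intervals of fresh variables $U_t$, so the expected count is a product.

In the $i$-th factor, the first slot is a $b_i$-tick with probability $\kappa_{b_i}$. Given this, the expected number of admissible interval lengths is $(L-1)/\kappa_{b_i}$. The product is thus $(L-1)^k$. Summing over all subsets of $\mathcal B(s)$, including the empty one, gives at most $L^g\le D$. ∎

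### 6.2 Improving the Policy by Local Simulation

A *state* $z$ at an active slot $s$ consists of the exogenous history and the set of open undelivered packets. There are at most $g+1$ actions: send one of these packets, or idle.

Let $\pi$ be a restricted policy that draws its action from a distribution $\pi(z)$. Let $\Phi^\pi(z,a)$ be the expected reward from slot $s$ on, when action $a$ is taken at $z$ and $\pi$ is followed afterwards. For every restricted policy $\eta$, telescoping the value function of $\pi$ gives the performance difference identity [10]:
$$J(\eta)-J(\pi)=\mathbb E_\eta\sum_{t\text{ active}}\Big(\Phi^\pi(z_t,a_t)-\langle\pi(z_t),\Phi^\pi(z_t,\cdot)\rangle\Big).\tag{5}$$

Put $G=2(g+1)R^2D^2$, $\theta=\delta/(AG)$ and $m=\lceil2A/(\delta\theta)\rceil$. We define two recursive routines. Every call uses fresh randomness.

**Act$(i,z)$.** Let $x_1$ be the uniform distribution on the actions at $z$. For $l=1,\dots,i-1$, compute $v_l=\text{Estimate}(l,z)$, and let $x_{l+1}$ be the Euclidean projection of $x_l+\theta v_l$ onto the probability simplex. Return an action drawn from $x_i$.

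**Estimate$(l,z)$.** Let $s$ be the slot of $z$. For each $t\in\{s,\dots,H\}$, draw an independent continuation of the exogenous history through slot $t$. *Keep* $t$ if $s$ is an ancestor of $t$ in that continuation. For each kept $t$ and each action $a$, do the following:

1. Take action $a$ in slot $s$.
2. In chronological order, choose the actions at the ancestors of $t$ that come after $s$, by calling Act$(l,\cdot)$.
3. Record the reward in slot $t$.

Return the vector $v$ whose entry $v(a)$ is the sum of the rewards recorded for $a$.

Step 2 is well defined. If a packet open in an active slot $t'$ was delivered in a slot $s'<t'$, then $s'\to t'$. So the state at $t'$ is determined by $z$, the continuation, and the actions in the slots $s'\ge s$ with $s'\to t'$.

Let $\pi_i(z)$ be the law of the output of Act$(i,z)$. This defines restricted policies $\pi_1,\pi_2,\dots$ by induction.

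**Lemma 7.** *For $v=\mathrm{Estimate}(l,z)$ we have $0\le\mathbb Ev(a)\le RD$ and $\mathbb E\|v\|^2\le G$. The difference $\Phi^{\pi_l}(z,a)-\mathbb Ev(a)$ does not depend on $a$.*

*Proof.* The number $\nu$ of kept slots is a sum of independent indicators, and $\mathbb E\nu\le D$ by Lemma 6. Hence $\mathbb E\nu^2\le2D^2$. The two bounds follow from $0\le v(a)\le R\nu$.

Fix a continuation through an active slot $t$. By the observation above, simulating only the ancestors of $t$ from slot $s$ on gives the correct law of the reward in slot $t$. If $s$ is not an ancestor of $t$, that law does not depend on $a$. Inactive slots earn nothing. So the terms that Estimate omits contribute the same amount for every action. ∎

*Proof of Theorem 2.* Fix a state $z$, and run the loop of Act for $m$ rounds. Projection onto the simplex does not increase distances to its points. For every distribution $x$, expanding $\|x_{l+1}-x\|^2$ and summing therefore gives, as in [11],
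$$\sum_{l\le m}\langle v_l,x-x_l\rangle\le\frac1\theta+\frac\theta2\sum_{l\le m}\|v_l\|^2 .$$
Here $v_l$ is independent of $x_l$, and $\mathbb Ex_l=\pi_l(z)$. By Lemma 7, for every action $a$,
$$\frac1m\sum_{l\le m}\Big(\Phi^{\pi_l}(z,a)-\langle\pi_l(z),\Phi^{\pi_l}(z,\cdot)\rangle\Big)\le\frac1{\theta m}+\frac{\theta G}2\le\frac\delta A .$$

Apply (5) with the policy $\eta$ of Lemma 5, and average over $l$. By (3), the expected number of active slots is at most $AV$. So choosing $l\in\{1,\dots,m\}$ uniformly at the start of the frame, and following $\pi_l$, earns at least $(1-15\delta)V$.

We next bound the work. Let $n_i$ be the supremum over $z$ of the expected total number of calls to Act in an execution of Act$(i,z)$. By Lemma 6,
$$n_i\le1+(g+1)D^2\sum_{l<i}n_l .$$
Hence $n_i\le n^*:=(1+(g+1)D^2)^m$ for $i\le m$.

In each slot, abort and idle if the number of calls exceeds $n^*RDA/\delta$. By Markov's inequality, this changes the action with probability at most $\delta/(RDA)$ at any state. By Lemma 7, the values $\Phi^{\pi_l}(z,a)$ at one state differ by at most $RD$. So (5) and (3) bound the additional loss by $\delta V$.

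We now have a shadow policy that earns at least $(1-16\delta)V$. Lemma 4 turns it into a real policy that earns at least $(1-18\delta)V$, and Lemma 2 gives the stated ratio.

Apart from its recursive calls, each call takes a number of steps bounded by a function of $\delta$ times $\mathrm{poly}(N,B,H)$. Finally, $R$ and $g$ are at most $\exp(O(\delta^{-2}))$, and $D$ and $m$ are at most $\exp\exp(O(\delta^{-2}))$. This gives the bound on $f_0$. ∎

## 7. The General Case: The Shadow Policy and Its Near-Optimality

We return to throughput requirements over an infinite horizon. Fix $\varepsilon\in(0,1)$, and put $\delta=1/\lceil25/\varepsilon\rceil$ and $H=\tau/\delta$. We may assume that some $q_n$ is positive. Let $q_{\min}$ be the smallest positive requirement.

**Definition 1.** The *debt* of client $n$ is given by $d_n(0)=0$ and
$$d_n(t)=[d_n(t-1)+q_n-e_n(t)]^+ .$$

The shortfall $q_nt-\sum_{s\le t}e_n(s)$ is at most $d_n(t)$.

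The *Shadow policy* divides time into frames whose lengths are independent and uniform on $\{H+1,\dots,2H\}$. At the start of a frame, it draws the length and sets $c_n=p_nd_n$, using the current debts. It then runs the policy of Theorem 2, with the predictor conditioned on all earlier signals.

**Definition 2.** An integer $T\ge6H/(\delta q_{\min})$ is a *horizon* for $[q_n]$ if the following holds after every possible history of signals. Some policy, starting with an empty buffer, delivers in expectation at least $(1-\delta)Tq_n/(1-\varepsilon)$ packets to each client $n$ in the next $T$ slots.

The horizon is used only in the analysis. The next theorem does not require Markov traffic.

**Theorem 3.** *Suppose that $T$ is a horizon for $[q_n]$, and that $\Delta(t)$ is finite for all $t$. Under the Shadow policy,*
$$\mathbb E\|d(t)\|_2=O\!\left(\frac T{(\varepsilon q_{\min})^3}+\frac{T\,\Delta(t)}{\varepsilon q_{\min}}\right),$$
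*with an absolute constant. If $\Delta(t)=O(\log t)$, the policy supports $[q_n]$.*

*Proof.* The existence of a horizon implies $\sum_nq_n\le1$. So in one slot each debt changes by at most 1, and the debt vector changes by at most 2 in norm.

Let $\mathcal F_k$ be the history through slot $t_0=kT$, including the length of the frame that contains $t_0$. Put $d=d(t_0)$, $w_k=\|d\|_2$ and $\zeta=\delta q_{\min}$. Clients with $q_n=0$ have no debt, so
$$\delta\sum_nd_nq_n\ge\zeta w_k.\tag{6}$$
Call a frame *inner* if it lies in $(t_0,t_0+T]$.

*Step 1: a comparison policy.* Run the policy $\eta$ of Definition 2 after slot $t_0$, on the same traffic but with separate coins. It is independent of the frame lengths.

Given $\mathcal F_k$, a slot $t>t_0+2H$ starts a frame with probability at most $1/H$. Indeed, the previous frame must start in $[t-2H,t-H-1]$, at most one frame starts there, and it must have one particular length. Hence a window contained in $(t_0+2H,t_0+T-2H]$ lies in an inner frame with probability at least $1-\delta$. Packets with other windows account for at most $6H$ deliveries.

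Let $E_n^\eta$ count the deliveries by $\eta$ to client $n$ of packets whose windows lie in inner frames. Since $6H\le\zeta T$, (6) gives
$$\mathbb E\Big[\sum_nd_nE_n^\eta\,\Big|\,\mathcal F_k\Big]\ge\frac{1-3\delta}{1-\varepsilon}\,T\sum_nd_nq_n.\tag{7}$$

*Step 2: one frame.* Condition on everything before an inner frame $F$, and on its length $|F|$. Let $d^F$ be the debts at its start. Let $\mathrm{TV}_F$ and $\mathrm{KL}_F$ be the total variation distance and the divergence between the true and predicted conditional laws of its signals.

Given the signals, the expected reward of a frame policy equals its expected number of deliveries weighted by $d^F$. This lies in $[0,|F|\,\|d^F\|_2]$. The transmissions of $\eta$ on the packets of $F$ form a randomized frame policy.

Apply Theorem 2 under the predicted law, and change the law once for each of the two policies. Our expected weighted deliveries in $F$ are then at least $1-21\delta$ times those of $\eta$ on the packets of $F$, minus $2|F|\,\|d^F\|_2\mathrm{TV}_F$. By Pinsker's inequality,
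$$\mathrm{TV}_F\le\sqrt{\mathrm{KL}_F/2}\le\frac\zeta4+\frac{\mathrm{KL}_F}{2\zeta}.$$

*Step 3: the drift.* Let $\Gamma_k=\mathbb E[\sum_{F\text{ inner}}\mathrm{KL}_F\mid\mathcal F_k]$. The frame lengths are independent of the traffic, so the chain rule for divergence gives
$$\mathbb E\sum_{i<k}\Gamma_i\le\Delta(kT).\tag{8}$$

Let $E_n$ count our deliveries to $n$ in $(t_0,t_0+T]$. Sum Step 2 over the inner frames. Replacing each $d^F$ by $d$ costs $O(T^2)$ in total. Also $(1-21\delta)(1-3\delta)\ge(1+\delta)(1-\varepsilon)$. With (7), we obtain
$$\mathbb E\Big[\sum_nd_nE_n\,\Big|\,\mathcal F_k\Big]\ge(1+\delta)T\sum_nd_nq_n-w_k\Big(\frac{\zeta T}2+\frac{T\Gamma_k}\zeta\Big)-O(T^2).$$

Squaring the debt recursion gives $w_{k+1}^2\le w_k^2+2\sum_nd_n(Tq_n-E_n)+O(T^2)$. With (6),
$$\mathbb E[w_{k+1}^2\mid\mathcal F_k]\le w_k^2-\zeta Tw_k+2w_kT\Gamma_k/\zeta+O(T^2).$$
For $w_k>0$ we have $w_{k+1}\le w_k+(w_{k+1}^2-w_k^2)/(2w_k)$. So there is a threshold $w^*=O(T/\zeta)$ such that
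$$\mathbb E[w_{k+1}\mid\mathcal F_k]\le w_k-\zeta T/4+T\Gamma_k/\zeta\qquad\text{whenever }w_k\ge w^* .$$

*Step 4: conclusion.* Let $\mathcal M_k$ be the martingale with increments $w_{k+1}-\mathbb E[w_{k+1}\mid\mathcal F_k]$, which are at most $4T$ in absolute value. Summing from just after the last index below $k$ at which $w_i<w^*$ yields
$$w_k\le w^*+2T+\frac T\zeta\sum_{i<k}\Gamma_i+\max_{0\le l\le k}\Big(\mathcal M_k-\mathcal M_{k-l}-\frac{l\zeta T}4\Big).\tag{9}$$

By Azuma's inequality, the positive part of the $l$-th term in the maximum has expectation at most $(64T/\zeta)e^{-l\zeta^2/512}$. The sum over $l\ge1$ is $O(T/\zeta^3)$. Together with (8), this proves the first claim at multiples of $T$. Between them the debts move by at most $2T$.

Now suppose $\Delta(t)=O(\log t)$. The sum $\sum_{i<k}\Gamma_i$ is nondecreasing and has expectation $O(\log k)$. By Markov's inequality and Borel–Cantelli along powers of two, it is $o(k)$ almost surely. Also $\mathcal M_k=o(k)$ almost surely. So (9) gives $d_n(t)=o(t)$ almost surely, and $[q_n]$ is supported. ∎

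For Markov traffic we use the *add-one predictor*. It predicts the next state of each chain from its current state, and the packet count of each stream from the new state of its chain. Each outcome is given probability proportional to one plus the number of its earlier occurrences in the same context. The predictor needs only $Q$, $B$ and the assignment of streams to chains.

**Theorem 4 (main theorem).** *Suppose that the traffic is Markov, with observed states and unknown transition probabilities, and that the $p_n$ are known. Suppose that $[q_n/(1-\varepsilon)]$ is in the capacity region. Then the Shadow policy with the add-one predictor has the following properties.*

1. *It supports $[q_n]$.*
2. *Every sufficiently large $T$ is a horizon. For every horizon $T$ and every $t$,*
$$\mathbb E\|d(t)\|_2=O\!\left(\frac T{(\varepsilon q_{\min})^3}+\frac{TNQ(Q+B)\ln(t+1)}{\varepsilon q_{\min}}\right).$$
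3. *Its steps per slot, including those inside the predictor, and the number of values it stores are at most $f(\varepsilon)\,\mathrm{poly}(N,B,Q,\tau)$, where $f(\varepsilon)=\exp\exp\exp(O(\varepsilon^{-2}))$.*

*Proof.* The joint chain has a stationary law of full support, namely the product of the individual ones. So from every reachable state, it returns to its initial state almost surely.

From any reachable state, idle until this happens, and then run a policy that supports $[q_n/(1-\varepsilon)]$. By Fatou's lemma, the expected number of deliveries to $n$ in $T$ slots is at least $(1-o(1))Tq_n/(1-\varepsilon)$. There are finitely many states, so every large $T$ is a horizon.

Consider one context, with $r$ possible outcomes and $k\le t$ observations. The add-one rule gives each vector of outcome counts the same probability, which is at least $(k+1)^{-r}$. It spreads this probability evenly over the sequences with those counts. So it gives every sequence at least $(t+1)^{-r}$ times its probability under any i.i.d. law.

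There are at most $NQ$ contexts with $Q$ outcomes, and at most $NQ$ with $B+1$ outcomes. Hence
$$\Delta(t)\le NQ(Q+B+1)\ln(t+1).$$
Theorem 3 now gives parts 1 and 2.

Part 3 follows from Theorem 2. Frames have at most $2\tau/\delta$ slots, and the predictor keeps only polynomially many counters. ∎

**Corollary 1.** *For Markov traffic with observed states and known $p_n$, the Shadow policy supports every vector strictly in the capacity region, with a suitable $\varepsilon$. If $[q_n+\alpha]$ is in the region, then $\varepsilon=\alpha/(1+\alpha)$ suffices.*

*Proof.* Since $q_n\le1$, we have $q_n/(1-\varepsilon)=(1+\alpha)q_n\le q_n+\alpha$. ∎

## 8. Conclusions

We have shown that EPDF guarantees only a vanishing fraction of capacity as the number of clients grows. We have also shown that every fixed fraction below one can be achieved in polynomial time per slot. This holds for arbitrary delay bounds and known reliabilities, under Markov traffic whose states are observed and whose law is unknown.

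The dependence on $\varepsilon$ is far too large for implementation, and we report no simulations. For hidden traffic states, Theorem 3 applies only when a horizon exists and a good predictor is supplied. Reducing $f(\varepsilon)$ and treating time-varying channels remain open.

## References

[1] I-H. Hou and R. Singh. Capacity and scheduling of access points for multiple live video streams. arXiv:1306.2360, 2013.

[2] I-H. Hou, V. Borkar and P. R. Kumar. A theory of QoS for wireless. *IEEE INFOCOM*, 2009.

[3] L. Deng, C.-C. Wang, M. Chen and S. Zhao. Timely wireless flows with general traffic patterns: Capacity region and scheduling algorithms. *IEEE/ACM Transactions on Networking*, 2017.

[4] X. Kang, W. Wang, J. J. Jaramillo and L. Ying. On the performance of largest-deficit-first for scheduling real-time traffic in wireless networks. *IEEE/ACM Transactions on Networking*, 2016.

[5] C. Tsanikidis and J. Ghaderi. On the power of randomization for scheduling real-time traffic in wireless networks. arXiv:2001.05146, 2020.

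[6] C. Tsanikidis and J. Ghaderi. Randomized scheduling of real-time traffic in wireless networks over fading channels. arXiv:2101.04815, 2021.

[7] S. Cetin, Y. Chen and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458, 2025.

[8] M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

[9] E. Even-Dar, S. M. Kakade and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

[10] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[11] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[12] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 1985.

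[13] M. J. Wichura. Inequalities with applications to the weak convergence of random processes with multi-dimensional time parameters. *Annals of Mathematical Statistics*, 1969.

[14] M. J. Neely. Stochastic optimization for Markov modulated networks with application to delay constrained wireless scheduling. arXiv:0905.4757, 2009.
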